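\documentclass[12pt, letterpaper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{exm}{Example}
\newtheorem{ax}{Axiom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\beats}{\mathrel{\triangleright}}

\begin{document}

\title{\textsc{Ordered Surprises without Expected Utility}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Ordered Surprises theory of conditioning on null events beyond expected utility. States are finite in number and payoffs range over the real line. After every event, the decision maker has a continuous, monotone and consequentialist preference, and she strictly prefers an act that is better in every remaining state. We show that such preferences are weakly dynamically consistent if and only if they are governed by a single hierarchy over \emph{pairs} of a state and a payoff, in which every order involving three or more states is Bayesian, worst-case or best-case. Subject to a cancellation condition on two-state events, they are consistent exactly when they are limits of additive preferences. This is a non-expected-utility counterpart of Myerson's limit theorem for conditional probability systems. For variational preferences, the states split into ranked blocks, and each block of three or more states carries expected utility, multiplier preferences, or a worst-case rule based on a Spohn ranking function.

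\vspace{5mm}
\noindent\textbf{JEL-Classifications:} D01, D80, D81, D83.
\end{abstract}

\newpage

\section{Introduction}

A decision maker (DM) who acts over time needs a preference for every event that she might learn, including those to which she initially gives no weight. \citet{DKT2022} (henceforth, DKT) describe these preferences under subjective expected utility (SEU). A DM whose conditional preferences are mutually consistent sorts the states into orders of surprise, and she applies Bayes' rule within the first order that her information leaves open. DKT call this representation Ordered Surprises (OS) and show that it coincides with the conditional probability system (CPS) of \citet{Myerson1986}. They close by asking for an extension to ambiguity and other non-SEU preferences. This paper provides one.

There is a familiar obstacle. Dynamic consistency after all events implies the sure-thing principle, which forces additive utility once three states matter. That argument, however, requires a strict preference given a non-null event to remain strict ex ante. It presumes that an event matters always or never. Outside SEU, an event may be negligible at one act and decisive at another. We therefore keep only one half of DKT's consistency axiom: a change that the DM would accept after learning an event is also acceptable before she learns it. Under SEU, nothing is lost by this weakening. Our other assumptions are continuity and monotonicity, where an improvement in every remaining state is strictly preferred.

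To see what becomes possible, take a version of DKT's coin, which can land on a face ($h$ or $t$) or on one of two edges ($e$ or $e'$). The DM would pay nothing for a prize on an edge, yet she would pay to insure against a loss there. Is the edge a surprise? The answer depends on the stakes: ``edge and a loss'' belongs to her initial view of the world, while ``edge and a gain'' does not. Example~\ref{ex:coin} shows that she can be consistent after every event.

Our main result (Theorem~\ref{th:main}) shows that this is the general pattern. Consistent preferences are those with a \textbf{Stake-Dependent Ordered Surprises} representation, in which the hierarchy ranks pairs of a state and a payoff. To compare two acts, the DM finds the first order at which they differ. An order that involves three or more states is of one of three kinds. It is Bayesian, and weighs gains against losses with a measure, or it records a worst case, or it records a best case. The same hierarchy serves for every conditioning event.

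Myerson showed that CPSs are the limits of Bayesian updates of full-support priors. Theorem~\ref{th:limit} is the corresponding result for preferences. Given a cancellation condition on two-state events, the consistent families are the limits of additive families, which have no null events. The cancellation condition can be dropped if the DM stays consistent when a fair coin is added to the state space (Proposition~\ref{pr:coin}).

We then turn to ambiguity. An uncertainty-averse DM first tries to keep her act out of the early orders, and then optimizes within the earliest order that it reaches (Theorem~\ref{th:ua}). Under weak certainty independence, which is satisfied by maxmin, Choquet and variational preferences, we obtain a complete list of functional forms (Theorem~\ref{th:wci}). In particular, a consistent maxmin DM treats each block of three or more states either with a single prior or with complete ignorance. She may be Bayesian until she is surprised and completely ignorant afterwards.

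\subsection{Related Literature}

We build on DKT, whose results also appear in \citet{DKT2023}. The link between dynamic consistency and Bayes' rule is studied by \citet{ELeB1993} and \citet{Ghirardato2002}. Models of ambiguity usually escape it by fixing the information structure \citep{ES2003} or by dropping consequentialism \citep{HK2007}. We retain consequentialism and allow every event.

Mathematically, Theorem~\ref{th:main} is a counterpart of the theorems of \citet{Debreu1960} and \citet{Gorman1968} for non-strict separability, a notion studied by \citet{Mak1986}. The closest result is due to \citet{SS2002}, who show that non-strict separability of a \emph{symmetric} preference leads to minima, maxima, sums and combinations of these. Related symmetric results are in \citet{DG1978} and \citet{FM1997}. The idea that these three forms are the building blocks comes from that literature. Symmetry excludes both unequal likelihoods and null states, and we do not assume it. The main work is to construct the scale on which payoffs in different states are compared.

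Some cases of Theorem~\ref{th:wci} have known characterizations. \citet{Strzalecki2011} derives multiplier preferences from variational preferences and the sure-thing principle. \citet{KS2009} obtain the exponential form, with the worst case as an endpoint, for law-invariant risk measures. Without strict separability or a reference probability, we obtain in addition the hierarchy and the ranking functions of \citet{Spohn1988}. The variational form of rank-based expectations is noted in \citet{Tropics2026}; here they are derived from axioms.

Finally, evaluating acts by a measure on the region between their graphs follows \citet{GJ1988} and \citet{Segal1993}. The refinement of possibilistic criteria by expected utility in \citet{FS2005} is a precedent for Theorem~\ref{th:limit}.

\section{Model}

\subsection{Setup}

Let $S$ be a finite set of states and $\Sigma$ the collection of its nonempty subsets, called events. We have in mind Anscombe--Aumann acts, with lotteries evaluated by a common affine utility whose range is $\R$. Accordingly, an act is a vector $f\in\R^S$ of utility payoffs.\footnote{Theorems~\ref{th:main} and~\ref{th:limit} are ordinal. They apply equally to monetary payoffs in any open interval.} A number $t$ also denotes the constant act, and $f_Ag$ is the act that equals $f$ on $A$ and $g$ elsewhere. The primitive is a family $\{\succsim_E\}_{E\in\Sigma}$ of preferences over acts.

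\begin{defin}
A family is \textbf{admissible} if, for every $E\in\Sigma$,
\begin{itemize}
\item[(i)] $\succsim_E$ is complete, transitive and continuous;
\item[(ii)] $f_s\ge g_s$ for all $s\in E$ implies $f\succsim_E g$;
\item[(iii)] $f_s>g_s$ for all $s\in E$ implies $f\succ_E g$.
\end{itemize}
\end{defin}

Condition (ii) includes consequentialism, since payoffs outside $E$ are irrelevant. Condition (iii) allows null states. Each $\succsim_E$ is represented by its certainty equivalent $I_E$, which is defined by $f\sim_E I_E(f)$ and is continuous and nondecreasing. When $E=\{i,j\}$, we write $\succsim_{ij}$ and $I_{ij}$, and we write acts as pairs $(x,y)$.

A \emph{point} is a pair $(s,x)\in S\times\R$. A \emph{segment} is a set $\{s\}\times[x,x']$ with $x<x'$. Given $f$, $g$ and $E$, for each $s\in E$ with $f_s\ne g_s$ let $D_s$ be the segment in state $s$ with endpoints $f_s$ and $g_s$. The \emph{gains} and \emph{losses} from choosing $f$ instead of $g$ are
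\[
G=\bigcup_{s\in E:\,f_s>g_s}D_s\qquad\text{and}\qquad L=\bigcup_{s\in E:\,f_s<g_s}D_s .
\]

\subsection{Stake-Dependent Ordered Surprises}

For a set $\alpha$ of points, let $T_\alpha$ be the set of states that occur in it.

\begin{defin}\label{def:hier}
A \textbf{hierarchy} is a partition of $S\times\R$ into linearly ordered cells, called \textbf{orders}, such that among the orders meeting any given segment there is a first. Each order $\alpha$ is assigned one of the following types.
\begin{itemize}
\item[(i)] \textbf{Bayesian}: $\alpha$ is a Borel set and carries a nonatomic measure $\mu_\alpha$. This measure is positive on every segment with an interior point in $\alpha$, and finite on every segment whose first order is $\alpha$.
\item[(ii)] \textbf{Worst-case}: $\alpha$ has exactly one point $(s,x_s)$ for each $s\in T_\alpha$, and all points $(s,x)$ with $x>x_s$ belong to later orders.
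\item[(iii)] \textbf{Best-case}: as in (ii), with $x<x_s$.
\item[(iv)] \textbf{Small}: $T_\alpha$ has at most two states.
\end{itemize}
\end{defin}

\begin{defin}\label{def:sdos}
Given a hierarchy, $f$ \textbf{outweighs} $g$ on $E$ if $G\neq\varnothing$, the first order $\alpha$ of $G\cup L$ meets $G$, and one of the following holds:
\begin{itemize}
\item[(a)] $\alpha$ does not meet $L$;
\item[(b)] $\alpha$ meets $L$, is Bayesian, and $\mu_\alpha(G)>\mu_\alpha(L)$;
\item[(c)] $\alpha$ meets $L$, is small, and $f\succ_{T_\alpha}g$.
\end{itemize}
The hierarchy is a \textbf{Stake-Dependent Ordered Surprises} (SDOS) representation of an admissible family if $f\succ_E g$ implies that $f$ outweighs $g$ on $E$.
\end{defin}

In case (b), the DM conditions $\mu_\alpha$ on $G\cup L$ and finds a gain more likely than a loss. In case (c), she refers the question to her preference on two states. If gains and losses both meet a first order that is worst-case or best-case, neither act outweighs the other.

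Although stated as an implication, the representation determines the preferences:
\[
f\succ_E g\quad\text{if and only if}\quad f-\epsilon\text{ outweighs }g\text{ on }E\text{ for some }\epsilon>0 .
\]
One direction is continuity. For the other, outweighing is asymmetric, so if $f-\epsilon$ outweighs $g$, then $f\succ_E f-\epsilon\succsim_E g$.

\begin{exm}[Ordered Surprises]
Let $\langle\mu_0,\ldots,\mu_K\rangle$ be an OS representation with disjoint supports $S_0,\ldots,S_K$. The orders are the sets $S_k\times\R$. Each is Bayesian, with the product of $\mu_k$ and Lebesgue measure.
\end{exm}

\begin{exm}[Ranking Rule]\label{ex:rank}
Let $c_s$ be the degree of disbelief in state $s$, and let
\[
I_E(f)=\min_{s\in E}(f_s+c_s)-\min_{s\in E}c_s .
\]
Subtracting $\min_{s\in E}c_s$ is Spohn's rule for conditioning ranks. There is a worst-case order $\{(s,x):x+c_s=t\}$ for every real $t$, and smaller values of $t$ come first.
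\end{exm}

\begin{exm}[Coin Flip]\label{ex:coin}
Let $S=\{h,t,e,e'\}$. After an event $E$ that contains a face, the DM maximizes
\[
\sum_{s\in E\cap\{h,t\}}f_s+\sum_{s\in E\cap\{e,e'\}}\min\{f_s,0\}.
\]
After $\{e,e'\}$, she maximizes
\[
\min\{f_e,0\}+\min\{f_{e'},0\}+\max\{f_e,0\}\cdot\max\{f_{e'},0\},
\]
and after a single state she maximizes her payoff. There are two Bayesian orders. The first contains all payoffs on the faces and the nonpositive payoffs on the edges, with Lebesgue measure. The second contains the positive payoffs on the edges, with density $1/x$.
\end{exm}

\section{Stake-Dependent Ordered Surprises Preferences}

A single axiom characterizes the representation.

\begin{ax}[\bf Weak Conditional Consistency]\label{ax:wcc}
For all events $A\subseteq E$ and all acts $f,g,h$,
\[
f\succsim_A g\quad\text{implies}\quad f_Ah\succsim_E g_Ah .
\]
\end{ax}

The axiom ensures that choices which are optimal in each cell of a partition form a plan that is optimal ex ante. DKT's Conditional Consistency also imposes the converse implication when $A$ is not $\succsim_E$-null. For SEU preferences the two axioms agree, because two nonzero linear functionals with nested half-spaces are proportional.

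\begin{theo}\label{th:main}
An admissible family satisfies Weak Conditional Consistency if and only if it has an SDOS representation.
\end{theo}

The hierarchy is elicited from two-state choices. For points $p=(i,x)$ and $q=(j,y)$ with $i\ne j$, write
\begin{equation}\label{eq:arrow}
p\to q\quad\text{if}\quad (x+\epsilon,y)\succ_{ij}(x-\epsilon,y)\text{ for all }\epsilon>0 .
\end{equation}
Thus $p\to q$ says that small changes at $p$ are not ignored in the presence of $q$. A point is earlier than another if a chain of arrows leads from the first to the second and none leads back. An order with three or more states turns out to be Bayesian if some point of it is not a limit of earlier points. Otherwise it is worst-case or best-case.

\subsection{Limits of Additive Preferences}

A family is \textbf{additive} if there are continuous, strictly increasing functions $v_s$ such that $\sum_{s\in E}v_s(f_s)$ represents $\succsim_E$ for every $E$. Such families play the role of full-support priors. A family is a \textbf{limit of additive families} if there is a sequence of additive families whose certainty equivalents satisfy $I^n_E(f)\to I_E(f)$ for all $E$ and $f$.

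For segments $a=\{i\}\times[x,x']$ and $b=\{j\}\times[y,y']$ with $i\neq j$, say that $a$ \emph{beats} $b$, written $a\beats b$, if $(x',y)\succ_{ij}(x,y')$. In words, the DM would rather have the improvement $a$ than the improvement $b$. The next axiom is a strict version of the triple cancellation condition of conjoint measurement.

\begin{ax}[\bf Binary Cancellation]\label{ax:bc}
There are no segments $a,a'$ in one state and $b,b'$ in another such that $a\beats b\beats a'\beats b'\beats a$.
\end{ax}

\begin{theo}\label{th:limit}
An admissible family is a limit of additive families if and only if it satisfies Weak Conditional Consistency and Binary Cancellation.
\end{theo}

Some condition on pairs is needed, because consistency has no force when there are only two states.

\begin{exm}
Let $S=\{1,2\}$ and $I_S(x,y)=\frac23\min\{x,y\}+\frac13\max\{x,y\}$. The family is consistent. Binary Cancellation fails for $a=[0,2]$ and $a'=[5,9]$ in state~$1$, and $b=[2,5]$ and $b'=[9,14]$ in state~$2$.
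\end{exm}

Such failures are confined to small orders, and they disappear when states can be split. A \textbf{fair-coin extension} of a family is an admissible family on $S\times\{1,2\}$ that agrees with it on all events and acts that ignore the second coordinate, and satisfies $(x,y)\sim_{\{(s,1),(s,2)\}}(y,x)$ for all $s$, $x$ and $y$.

\begin{prop}\label{pr:coin}
An admissible family is a limit of additive families if either
\begin{itemize}
\item[(i)] it has an SDOS representation in which no small order has two states, or
\item[(ii)] it has a fair-coin extension that satisfies Weak Conditional Consistency.
\end{itemize}
\end{prop}

\section{Ambiguity}

Weak Conditional Consistency rules out the strict reversal in Ellsberg's three-color experiment. It does allow a strict preference for hedging, as expressed by the axiom of \citet{Schmeidler1989}.

\begin{ax}[\bf Uncertainty Aversion]
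If $f\succsim_E g$ and $\lambda\in(0,1)$, then $\lambda f+(1-\lambda)g\succsim_E g$.
\end{ax}

Given a hierarchy, let $\kappa_s(x)$ be the order of $(s,x)$, and write $\alpha<\beta$ when $\alpha$ is earlier than $\beta$. The earliest order that an act reaches on $E$ is
\[
\kappa_E(f)=\min_{s\in E}\kappa_s(f_s).
\]
For a Bayesian order $\alpha$, let $u_{\alpha,s}$ denote a distribution function of $\mu_\alpha$ in state $s$.

\begin{theo}\label{th:ua}
An admissible family that satisfies Weak Conditional Consistency and Uncertainty Aversion has an SDOS representation in which every $\kappa_s$ is nondecreasing, no order is best-case, and the following hold for all $E$, $f$ and $g$.
\begin{itemize}
\item[(i)] If $\kappa_E(f)>\kappa_E(g)$, then $f\succ_E g$.
\item[(ii)] If $\kappa_E(f)=\kappa_E(g)=\alpha$, then $\succsim_E$ ranks $f$ and $g$ as $\succsim_{E\cap T_\alpha}$ does. They are indifferent if $\alpha$ is worst-case. If $\alpha$ is Bayesian, then
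\[
f\succsim_E g\quad\text{if and only if}\quad\sum_{s\in E\cap T_\alpha}u_{\alpha,s}(f_s)\ \ge\sum_{s\in E\cap T_\alpha}u_{\alpha,s}(g_s).
\]
\end{itemize}
\end{theo}

Lowering the payoff in a state can therefore only bring that state earlier in the hierarchy. Examples~\ref{ex:rank} and~\ref{ex:coin} are both of this kind.

The next axiom is the weak certainty independence of \citet{MMR2006}, written in utility payoffs.

\begin{ax}[\bf Weak Certainty Independence]
If $f\succsim_E g$ and $t\in\R$, then $f+t\succsim_E g+t$.
\end{ax}

\begin{theo}\label{th:wci}
An admissible family that satisfies Weak Certainty Independence satisfies Weak Conditional Consistency if and only if there is a partition of $S$ into blocks $S_0,\ldots,S_K$ such that
\[
I_E=I_{E\cap S_{k^*}},\quad\text{where }k^*=\min\{k: E\cap S_k\ne\varnothing\},
\]
and each block $S_k$ with at least three states has one of the following forms, the same for all events $A\subseteq S_k$:
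\begin{align*}
&\text{(expected utility)} & I_A(f)&=\sum_{s\in A}\mu_k(s\mid A)f_s,\\
&\text{(multiplier)} & I_A(f)&=-\frac1{\gamma_k}\log\sum_{s\in A}\mu_k(s\mid A)e^{-\gamma_kf_s},\\
&\text{(pessimistic ranking)} & I_A(f)&=\min_{s\in A}(f_s+c_s)-\min_{s\in A}c_s,\\
&\text{(optimistic ranking)} & I_A(f)&=\max_{s\in A}(f_s+c_s)-\max_{s\in A}c_s.
\end{align*}
Here $\mu_k$ is a full-support probability on $S_k$, $\gamma_k\ne0$, and $c\in\R^{S_k}$.
\end{theo}

Blocks with two states are not further restricted. The form and its parameters may change from block to block, so a surprise can change the DM's attitude to ambiguity as well as her beliefs. If every preference is SEU, we recover DKT's representation with a common risk attitude.

\begin{cor}\label{cor}
Suppose an admissible family satisfies Weak Conditional Consistency and Weak Certainty Independence, and consider a block with at least three states.
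\begin{itemize}
\item[(i)] Under Uncertainty Aversion, that is, for variational preferences, the block is expected utility, multiplier with $\gamma_k>0$, or pessimistic ranking.
\item[(ii)] If every $I_E$ is positively homogeneous, as for maxmin and Choquet preferences, the block is expected utility, $\min_{s\in A}f_s$, or $\max_{s\in A}f_s$.
\end{itemize}
\end{cor}

The maxmin preferences of \citet{GS1989} satisfy both conditions. On such a block, their set of priors is thus a singleton or the whole simplex.

\section{Concluding Remarks}

The hierarchy in DKT's theory does not depend on expected utility. For admissible preferences it follows from consistency alone. Expected utility adds that the order of a state is independent of its payoff, and that each order weighs payoffs linearly.

Our results have three limits. The state space is finite. Admissibility excludes thick indifference classes. And Theorem~\ref{th:main} takes continuity as a hypothesis, so it does not list the hierarchies that generate continuous preferences; under Weak Certainty Independence, Theorem~\ref{th:wci} lists the families explicitly. A natural next step is to use Theorem~\ref{th:limit} to study sequential equilibrium with players who are not expected utility maximizers.

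\appendix

\section{Proofs}

We refer to Axiom~\ref{ax:wcc} as consistency. We use the following classical result (\citealp{Debreu1960}; \citealp[Theorem III.4.1]{Wakker1989}).

\medskip
\noindent\textbf{Additivity Theorem.} \emph{Let $F$ be continuous and strictly increasing in each coordinate on a product of $n\ge2$ nondegenerate real intervals. If $n\ge3$, suppose that the ranking induced on each set of coordinates is independent of the other coordinates. If $n=2$, suppose that the hexagon condition holds: $F(x_1,y_0)=F(x_0,y_1)$ and $F(x_2,y_0)=F(x_1,y_1)=F(x_0,y_2)$ imply $F(x_2,y_1)=F(x_1,y_2)$. Then $F$ is ordinally equivalent to a sum of continuous, strictly increasing functions of the coordinates. For every $n\ge2$, such summands are unique up to additive constants and a common positive factor.}

\subsection{Proof of Theorem~\ref{th:main}}

\noindent($\Leftarrow$) Suppose $f\succsim_A g$ but $g_Ah\succ_E f_Ah$. For small $\epsilon>0$,
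\begin{equation}\label{eq:conflict}
f+\epsilon\succ_A g\qquad\text{and}\qquad g_Ah\succ_E(f+\epsilon)_Ah .
\end{equation}
The gains of each comparison are the losses of the other. Outweighing depends only on gains and losses and is asymmetric, so this is impossible.

\medskip
\noindent($\Rightarrow$) Arrows are defined by \eqref{eq:arrow}. A segment is \emph{around} $p$ if $p$ is one of its interior points.

\medskip
\noindent\textbf{Step 1.} (Arrows). We record four facts.

(A1) Fix $q=(j,y)$ and $i\ne j$. The set $\{x:(i,x)\to q\}$ consists of the points of increase of the continuous nondecreasing function $I_{ij}(\cdot,y)$. It is therefore closed and has no isolated points. If it misses the open interval from $x$ to $x'$, then $I_{ij}(\cdot,y)$ is constant on $[x,x']$. By consistency, moving $f_i$ within $[x,x']$ then leaves $I_E(f)$ unchanged whenever $i,j\in E$ and $f_j=y$.

(A2) By continuity and monotonicity, $p\to q$ if and only if every segment around $p$ beats some segment around $q$. Moreover, if $a\beats b$, then every point $(j,y)$ of $b$ receives an arrow from some point of $a$, because $I_{ij}(\cdot,y)$ is not constant on $a$.

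(A3) If $p=(i,x)$ and $q=(j,y)$ lie in different states, then $p\to q$ or $q\to p$. Otherwise $(x-\epsilon,y)\sim_{ij}(x,y)\sim_{ij}(x,y+\epsilon)$ for small $\epsilon$, contrary to admissibility.

(A4) If $p\to q\to r$ and the three points lie in three different states, then $p\to r$. By (A2), it suffices to prove the same for segments. Let $[x,x']\beats[y,y']\beats[z,z']$ in states $i,j,k$. Given $\{i,j,k\}$, for small $\epsilon$,
\[
(x',y,z)\succ(x'-\epsilon,y-\epsilon,z-\epsilon)\succsim(x,y',z-\epsilon)\succsim(x,y,z').
\]
The first and last acts agree in state $j$, so consistency gives $(x',z)\succ_{ik}(x,z')$.

\medskip
\noindent\textbf{Step 2.} (The hierarchy). Say that $p$ \emph{reaches} $q$ if a walk along arrows, possibly of length zero, leads from $p$ to $q$. Say that $p$ is \emph{earlier} than $q$ if $p$ reaches $q$ and $q$ does not reach $p$. This relation is asymmetric and transitive.

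Suppose neither of $p,p'$ reaches the other. By (A3), they lie in the same state. For $q$ in another state, neither $p\to q\to p'$ nor $p'\to q\to p$ is possible. By (A3) again, $p$ and $p'$ have the same incoming and outgoing arrows. Hence the same points are earlier than both, and the same points are later than both. This is also true if $p$ and $p'$ reach each other. So ``earlier'' is a strict weak order, and we take its indifference classes as the orders.

An arrow never leads to an earlier point. By (A3), a point has an arrow to every later point in another state. Also, any two points of an order with at least two states reach each other.

Every segment $a$ has a first order. Suppose not, and consider those sets $C_q=\{p\in a:p\to q\}$ that are nonempty. They are compact. Given finitely many of them, choose a point in each and then a point of $a$ earlier than all those chosen. This point lies in each of the sets. Hence some $p^*\in a$ lies in every nonempty $C_q$. Take $p',p''\in a$ with $p''$ earlier than $p'$ and $p'$ earlier than $p^*$. A walk from $p''$ to $p'$ begins with an arrow $p''\to q$. Then $p^*\to q$, so $p^*$ reaches $p'$, a contradiction.

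\medskip
\noindent\textbf{Step 3.} (Ties). Call an order \emph{tied} if $p\to q$ for all of its points $p,q$ in different states. We show that every order with at least three states is tied.\footnote{This is a variant, allowing ties, of the existence of triangles in strongly connected multipartite tournaments with at least three parts \citep{Bondy1976}.}

Let $p,q$ lie in different states, and call a point in neither state an \emph{outsider}. It suffices to show that $p\to q$ whenever some walk $p=p_0\to\cdots\to p_m=q$ contains an outsider. For $m=2$ this is (A4). Let $m\ge3$. Call $p_l$, with $0<l<m$, \emph{removable} if $p_{l-1}$ and $p_{l+1}$ lie in different states. By (A4), deleting it leaves a walk. Some term is removable, since otherwise the walk alternates between two states. If two or more terms are outsiders, delete any removable term. If exactly one is, then one of its neighbors is not an endpoint. That neighbor is removable, and we delete it. In both cases we obtain a shorter walk with an outsider, and induction applies.

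\medskip
\noindent\textbf{Step 4.} (Only the first order matters). Call a point \emph{regular} if some segment around it contains no earlier point. Let $f\succ_E g$, let $\alpha$ be the first order of $G\cup L$, and let $A$ be the set of states $s$ for which $D_s$ meets $\alpha$. We claim:
\begin{quote}
$\alpha$ meets $G$. If $\alpha$ also meets $L$, then $f\succ_A g$ and $\alpha$ has a regular point.
\end{quote}

There is nothing to prove if $\alpha$ misses $L$, so let $q=(j,y)\in\alpha\cap L$. We delete the states of $E\setminus A$ one at a time. Suppose $A\subseteq B\subseteq E$, $f\succ_B g$ and $i\in B\setminus A$. Put $B'=B\setminus\{i\}$, and suppose for a contradiction that $g\succsim_{B'}f$. If $f_i\le g_i$, then consistency and monotonicity give $g\succsim_B f$, which is false.

So let $f_i>g_i$. Let $h^+$ and $h^-$ be the statewise maximum and minimum of $f$ and $g$, each with its payoff in state $j$ replaced by $y$. Since $f_j\le y\le g_j$, we have $h^+\ge f$ and $h^-\le g$. By continuity, some convex combination $h$ of $h^+$ and $h^-$ satisfies $g\succsim_{B'}h\succsim_{B'}f$, and $h_j=y$. All points of $D_i$ are later than $q$, so none has an arrow to $q$. By consistency and (A1),
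\[
g\succsim_B h_{B'}g\sim_B h_{B'}f\succsim_B f,
\]
again a contradiction. Hence $f\succ_A g$. In particular $f_s>g_s$ for some $s\in A$, so $\alpha$ meets $G$.

Now lower $f_j$ and raise $g_j$ slightly. The preference given $E$ remains strict and $G$ is unchanged. By what we have just proved, the first order of the new comparison meets $G$, so it is still $\alpha$. The enlarged segment in state $j$ shows that $q$ is regular.

\medskip
\noindent\textbf{Step 5.} (Coordinates on an order). Let $\alpha$ be a tied order with at least two states and a regular point. If $q\in\alpha$ is regular and $q\to r\in\alpha$, then a segment around $q$ without earlier points beats a segment around $r$. By (A2), the latter has no earlier points either. Thus all points of $\alpha$ are regular.

For $s\in T_\alpha$, let $O_s$ be the set of $x$ such that $(s,x)$ is not earlier than $\alpha$. Fix $q=(j,y)\in\alpha$ with $j\ne s$. A point $(s,x)$ has an arrow to $q$ exactly when it is in $\alpha$ or earlier. So the later points form an open set, and regularity implies that $O_s$ is open. A \emph{piece} is a connected component $V$ of some $O_s$ that meets $\alpha$. Here and below, we identify a payoff with the corresponding point when its state is clear.

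Let $\phi_V$ be the restriction of $I_{sj}(\cdot,y)$ to $V$. Its points of increase are exactly the points of $\alpha$ in $V$, so its range $J_V$ is a nondegenerate interval. Each level set of $\phi_V$ is a relatively closed proper subinterval of $V$. It has an endpoint in $\alpha$, and its interior consists of later points.

Take $A\subseteq T_\alpha$ with $|A|\ge2$ and a piece $V_s$ for each $s\in A$. Call $f\in\prod_{s\in A}V_s$ \emph{anchored} if at least one of its coordinates is in $\alpha$. By (A1), any coordinate can be moved within its level set without changing $I_A$, as long as another coordinate is in $\alpha$. Hence
\[
F_A\big((\phi_{V_s}(f_s))_{s\in A}\big)=I_A(f),\qquad f\text{ anchored},
\]
defines a nondecreasing function $F_A$ on $\prod_{s\in A}J_{V_s}$. Every argument of $F_A$ comes from an act with all coordinates in $\alpha$. The function has three properties.

\emph{It is continuous.} With the other coordinates fixed in $\alpha$, $I_A$ is continuous in $f_s\in V_s$. So each one-variable section of $F_A$ is monotone and has an interval as its range, and is therefore continuous. A nondecreasing, separately continuous function on a product of intervals is continuous.

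\emph{It is strictly increasing in each coordinate.} Let $\phi_{V_s}(x)<\phi_{V_s}(x')$, and fix the other payoffs $f_i$ in $\alpha$. There are infinitely many points of $\alpha$ between $x$ and $x'$. Choose $x=x_0<\cdots<x_{|A|}=x'$ with a point of $\alpha$ strictly between each consecutive pair. Since $\alpha$ is tied, $(x_l,f_i)\succ_{si}(x_{l-1},f_i+\delta)$ for all $l\geq1$, all $i\in A\setminus\{s\}$ and small $\delta>0$. Start from $(x',f_{-s})$. For each $i\neq s$ in turn, lower the payoff in $s$ by one step and raise the payoff in $i$ by $\delta$. Each change makes the act weakly worse, and the final act exceeds $(x,f_{-s})$ in every state of $A$. Hence $(x',f_{-s})\succ_A(x,f_{-s})$.

\emph{It ranks the coordinates in $B\subset A$, for $|B|\ge2$, as $F_B$ does.} Weak inequalities carry over by consistency. If $F_B(z)>F_B(z')$, then $z_s>z'_s$ for some $s$. We can raise $z'_s$ slightly and keep the inequality. Strict monotonicity of $F_A$ then shows that the strict inequality carries over as well.

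\medskip
\noindent\textbf{Step 6.} (Bayesian orders). Let $\alpha$ have a regular point and at least three states. We claim:
\begin{quote}
(Add) Each piece $V$ has a continuous, strictly increasing function $w_V$ on $J_V$ such that every $F_A$, for every choice of pieces, is ordinally equivalent to $\sum_{s\in A}w_{V_s}$.
\end{quote}

By Steps 3 and 5 and the Additivity Theorem, every $F_A$ is additive. We must choose the summands consistently. Fix a reference piece $R_s$ for each $s\in T_\alpha$, and summands $w_{R_s}$ for this choice. For another piece $V$ in state $s$, replace $R_s$ by $V$. At least two reference pieces remain, so by uniqueness we can normalize their summands to be those already chosen. This defines $w_V$.

Now let $V,W$ be pieces in different states, and let $R$ be the reference piece of a third state. Take an additive representation for $(V,W,R)$. Uniqueness for $(V,R)$ lets us normalize two of its summands to be $w_V$ and $w_R$. Uniqueness for $(W,R)$ then shows that the third is $w_W$ up to a constant. So (Add) holds for pairs. For larger $A$, apply uniqueness to each pair of summands. The factors agree because the pairs overlap. This proves (Add).

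Let $\mu_\alpha$ be the Stieltjes measure of $u_V=w_V\circ\phi_V$ on each piece $V$. It is nonatomic, is concentrated on $\alpha$, and is positive on every segment around a point of $\alpha$. A segment with first order $\alpha$ lies in one piece and so has finite measure. Thus $\alpha$ is Bayesian, and $\sum_{s\in A}u_{V_s}(f_s)$ represents $\succsim_A$ on anchored acts.

\medskip
\noindent\textbf{Step 7.} (Worst-case and best-case orders). Let $\alpha$ have at least three states and no regular point. ``Above'' and ``below'' compare points of the same state. We claim that there are no $p=(i,x)$ and $q=(j,y)$ in $\alpha$, with $i\ne j$, such that an earlier point $p'$ lies above $p$ and an earlier point $q'$ lies below $q$.

Suppose there are, and take $r\in\alpha$ in a third state. Then $p'\to r$ and $q'\to r$. By (A2), one segment around $r$ is beaten both by a segment above $p$ and by a segment below $q$. As $r$ is not regular, that segment contains a point $r'$ earlier than $\alpha$. By (A2), $r'$ receives arrows from a point above $p$ and from a point below $q$. It receives none from $p$ or $q$.

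By (A1), there is a least $x_0>x$ with $(i,x_0)\to r'$ and a greatest $y_0<y$ with $(j,y_0)\to r'$. By (A4), no point strictly between $p$ and $(i,x_0)$ has an arrow to $(j,y_0)$, and no point strictly between $(j,y_0)$ and $q$ has an arrow to $(i,x_0)$. Hence
\[
(x,y_0)\sim_{ij}(x_0,y_0)\sim_{ij}(x_0,y),
\]
contrary to admissibility. This proves the claim.

Every point of $\alpha$ has earlier points arbitrarily close to it. Suppose one point of $\alpha$ has an earlier point below it. By the claim, the points of $\alpha$ in other states have none above, so they have one below. Applying the claim again, no point of $\alpha$ has an earlier point above it. No state can then contain two points of $\alpha$, since earlier points near the higher would lie above the lower. So $\alpha$ is worst-case. If instead no point of $\alpha$ has an earlier point below it, the same reasoning shows that $\alpha$ is best-case.

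\medskip
\noindent\textbf{Step 8.} (Representation). Declare all orders with at most two states small. Let $f\succ_E g$, with $\alpha$ and $A$ as in Step 4. Then $\alpha$ meets $G$. If it misses $L$, condition (a) of Definition~\ref{def:sdos} holds. Otherwise $f\succ_A g$, and $A$ contains states $i,j$ with $f_i>g_i$ and $f_j<g_j$. If $\alpha$ is small, then $A=T_\alpha$ and (c) holds.

In the remaining case, $\alpha$ has a regular point and is Bayesian. Each $D_s$ with $s\in A$ lies in a piece $V_s$. We show that $f$ is anchored. If not, let $x<f_i$ be the largest payoff in $D_i\cap\alpha$, and let $y>f_j$ be the smallest in $D_j\cap\alpha$. These exist because $\alpha$ is relatively closed in each piece. By (A1), $(f_i,y)\sim_{ij}(x,y)\sim_{ij}(x,f_j)$, contrary to admissibility. Likewise $g$ is anchored. Therefore
\[
\mu_\alpha(G)-\mu_\alpha(L)=\sum_{s\in A}\big(u_{V_s}(f_s)-u_{V_s}(g_s)\big)>0,
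\]
and (b) holds. \qed

\subsection{Proof of Theorem~\ref{th:limit}}

\noindent($\Rightarrow$) Any finitely many strict preferences of the limit are shared by some additive family. No additive family has a cycle of segments or satisfies \eqref{eq:conflict}.

\medskip
\noindent($\Leftarrow$) We use the hierarchy constructed above.

\medskip
\noindent\textbf{Step 1.} (Two-state orders are tied). Suppose $a\beats b\beats a'\beats b'$ in two states, with $a=[x,x']$ and $b'=[y,y']$. If $a$ does not beat $b'$, then $[y,y'+\epsilon]\beats[x+\epsilon,x']$ by admissibility. For small $\epsilon$, this change preserves the other three comparisons, contrary to Binary Cancellation. So $a\beats b'$. By (A2), any three consecutive arrows between two states can be replaced by one. A walk between points of an order stays in that order, so every two-state order is tied.

\medskip
\noindent\textbf{Step 2.} (Measures on two-state orders). Let $\alpha$ be a two-state order with a regular point. Step 5 of the proof of Theorem~\ref{th:main} applies, and we verify (Add). Closed subintervals of the sets $J_V$ correspond to segments with endpoints in $\alpha$, so Binary Cancellation applies to them. Write $a\approx b$ if neither beats the other. Since $F_{T_\alpha}$ is strictly increasing, $a\approx b$ implies that $a$ beats every proper subinterval of $b$.

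Suppose $a\approx b\approx a'\approx b'$ and $b'\beats a$. Slightly shrinking $b'$, then $a'$, then $b$, produces a cycle. The case $a\beats b'$ is symmetric, so $a\approx b'$. This implies the hexagon condition. Hence each pair of pieces $(V,W)$ in the two states has an additive representation. It assigns lengths to intervals, and one interval beats another exactly when it is longer.

Fix $W$, and let $\ell,\ell'$ be the lengths on $J_W$ obtained from pieces $V,V'$. Suppose short intervals $b,b'$ satisfy $\ell(b)=\ell(b')$ and $\ell'(b)<\ell'(b')$. Shrink $b'$ slightly, and choose $a\subset J_V$ and $a'\subset J_{V'}$ of intermediate lengths. Then $b\beats a\beats b'\beats a'\beats b$, which is impossible. So the continuous transformation between the two summands on $J_W$ preserves midpoints locally, and is therefore affine. The same holds in the other state.

Consequently, we can choose one summand per piece so that $(V,W)$ is represented by $w_V+c_{VW}w_W$ with $c_{VW}>0$. Fix pieces $V_0,W_0$ and rescale so that $c_{VW}=1$ whenever $V=V_0$ or $W=W_0$. If some $c_{VW}>1$, choose $\rho>1$ with $\rho^3<c_{VW}$. For small $t>0$, intervals in $J_V,J_{W_0},J_{V_0},J_W$ with $w$-lengths $\rho^3t,\rho^2t,\rho t,t$ form a cycle. If $c_{VW}<1$, a choice of $\rho<1$ with $\rho^3>c_{VW}$ gives the reverse cycle. This proves (Add).

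Define $\mu_\alpha$ as before. Steps 4 and 8 of the proof of Theorem~\ref{th:main} now give:
\begin{quote}
$(*)$ If $f\succ_E g$, the first order $\alpha$ of $G\cup L$ meets $G$. Either it misses $L$, or it carries a measure with $\infty>\mu_\alpha(G)>\mu_\alpha(L)$.
\end{quote}

\noindent\textbf{Step 3.} (Approximation). Take finitely many comparisons $f^k\succ_{E_k}g^k$. Choose $\epsilon>0$ so that $f^k-\epsilon\succ_{E_k}g^k+\epsilon$ for all $k$. Let $G_k$, $L_k$ and $\alpha_k$ be the gains, losses and first orders of these perturbed comparisons.

For each order $\alpha$ in this list, restrict $\mu_\alpha$ (zero if there is none) to the union of the sets $G_k\cup L_k$ with $\alpha_k=\alpha$. For each such $k$, add a small atom at a point of $\alpha\cap G_k$. By $(*)$, this gives a finite measure $\lambda_\alpha$, concentrated on $\alpha$, with $\lambda_\alpha(G_k)>\lambda_\alpha(L_k)$ whenever $\alpha_k=\alpha$. It vanishes on $G_k\cup L_k$ whenever $\alpha_k$ is later than $\alpha$.

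List these orders from first to last as $\beta_1,\ldots,\beta_M$, and let $\lambda=\sum_m\eta^m\lambda_{\beta_m}$. For small $\eta>0$, we have $\lambda(G_k)>\lambda(L_k)$ for all $k$. Put $v_s(x)=\lambda(\{s\}\times(-\infty,x])$. The perturbation shrank each gain and enlarged each loss at both ends, so
\[
\sum_{s\in E_k}\big(v_s(f^k_s)-v_s(g^k_s)\big)\ge\lambda(G_k)-\lambda(L_k)>0 .
\]
Interpolate $v_s$ linearly between the finitely many payoffs that occur, extend it by constants, and add a small positive multiple of $x$. We obtain an additive family that shares all the given comparisons.

Finally, enumerate the strict comparisons between acts with rational payoffs, and let the $n$th additive family share the first $n$ of them. If $f\succ_E g$, there are rational acts $f'\le f$ and $g'\ge g$ with $f'\succ_E g'$. So every strict comparison is eventually shared. Comparisons with constant acts then give $I_E^n(f)\to I_E(f)$. \qed

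\subsection{Proof of Proposition~\ref{pr:coin}}

In case (i), the representation gives $(*)$ directly, and Step 3 above applies.

In case (ii), construct the hierarchy of the extension. By symmetry and (A3), there are arrows in both directions between $((s,1),x)$ and $((s,2),x)$. So each $T_\alpha$ is a union of pairs $\{(s,1),(s,2)\}$. For a comparison that ignores the coin, an order meeting both gains and losses therefore has at least four states. Hence $(*)$ holds for all such comparisons. Apply Step 3 to them and set $v_s=v_{(s,1)}+v_{(s,2)}$. \qed

\subsection{Proof of Theorem~\ref{th:ua}}

We use the hierarchy from the proof of Theorem~\ref{th:main}.

\medskip
\noindent\textbf{Step 1.} (Arrows extend downward). Suppose $(x,y)\sim_{ij}(x',y)$ with $x<x'$. If $(x'',y)\succ_{ij}(x,y)$ for some $x''$, then $(x'',y-\epsilon)\succ_{ij}(x,y)$ for small $\epsilon>0$. A mixture of these two acts with little weight on the first is weakly preferred to $(x,y)$, yet it is below $(x',y)$ in both states. This is impossible. So $I_{ij}(\cdot,y)$ is constant on $[x,\infty)$. Consequently, if a point has an arrow to $q$, then so does every point below it.

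\medskip
\noindent\textbf{Step 2.} (Each $\kappa_i$ is nondecreasing). Suppose $x<x'$ and $p'=(i,x')$ is earlier than $p=(i,x)$. Take a walk from $p'$ to $p$, with last arrow $q=(j,y)\to p$. By Step 1, the walk can be started from $p$ instead. So $q$ is in the order of $p$, and it has no arrow to $p'$. The set $Y=\{z:(j,z)\to p'\}$ is closed, extends downward, and excludes $y$.

If $Y$ is empty, then $I_{ij}(x',\cdot)$ is constant. The upper contour set of any $(x,z)$ is closed and convex and contains the line $\{x'\}\times\R$. It is thus invariant under translations along that line. So $I_{ij}(x,\cdot)$ is constant, contrary to $q\to p$.

Otherwise let $y_1=\max Y<y$. By Step 1, $I_{ij}(x,\cdot)$ is strictly increasing up to $y$. Hence
\[
I_{ij}(x',y_1)=I_{ij}(x',y)\ge I_{ij}(x,y)>I_{ij}(x,y_1).
\]
So some point above $p$ has an arrow to $(j,y_1)$. By Step 1, $p\to(j,y_1)\to p'$, a contradiction. Thus $\kappa_i$ is nondecreasing, which excludes best-case orders.

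\medskip
\noindent\textbf{Step 3.} (Part (i)). Let $\kappa_E(f)>\kappa_E(g)=\kappa_i(g_i)$ with $i\in E$. Then $f_i>g_i$. For $s\in E\setminus\{i\}$, the point $(s,f_s)$ has no arrow to $(i,g_i)$. By (A1) and Step 1, the same holds for all payoffs in $[f_s-\epsilon,\infty)$, for small $\epsilon>0$. Writing $\vee$ for the statewise maximum,
\[
f\succ_E g_{\{i\}}(f-\epsilon)\sim_E g_{\{i\}}(f\vee g)\succsim_E g .
\]

\noindent\textbf{Step 4.} (Part (ii)). Let $A=E\cap T_\alpha$. For $s\in E\setminus A$, both $(s,f_s)$ and $(s,g_s)$ are later than $\alpha$. Since $g$ has a coordinate in $\alpha$, the argument of Step 3 gives $g\sim_E g_A(f-\epsilon)$ for all small $\epsilon\ge0$. If $f\succsim_A g$, then $f\succsim_E g_Af\sim_E g$. If $f\succ_A g$, then $f\succ_E f-\epsilon\succsim_E g_A(f-\epsilon)\sim_E g$ for small $\epsilon>0$. Exchanging $f$ and $g$ shows that the two rankings agree.

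If $\alpha$ is worst-case, then by (A1) both acts are indifferent on $A$ to $(x_s)_{s\in A}$. If $\alpha$ is Bayesian, each $O_s$ is an interval and hence a single piece, and both acts are anchored. For $|A|\ge2$, the formula follows from (Add). For $A=\{s\}$, it holds because $u_{\alpha,s}$ is strictly increasing on the interval $\kappa_s^{-1}(\alpha)$. \qed

\subsection{Proof of Theorem~\ref{th:wci}}

\noindent($\Leftarrow$) Let $A\subseteq E$. If $A$ misses the first block that $E$ meets, then $I_E(f_Ah)$ does not depend on $f$. Otherwise we may assume that $A$ and $E$ lie in one block. For each listed form, $I_E(f_Ah)$ is a nondecreasing function of $I_A(f)$. In a block with at most two states, either $A=E$ or $A$ is a singleton, and admissibility suffices.

\medskip
\noindent($\Rightarrow$) We have $I_E(f+t)=I_E(f)+t$. Arrows, and hence the relation ``earlier,'' are unchanged when $t$ is added to all payoffs.

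\medskip
\noindent\textbf{Step 1.} (Blocks). Write $i\rightsquigarrow j$ if $i=j$ or some point of state $i$ has an arrow to some point of state $j$. This relation is complete by (A3). It is transitive by (A4), since two arrows can be translated so that they share their middle point. Let $S_0,\ldots,S_K$ be its classes, ordered so that no arrow leads to a block with a smaller index.

Let $A=E\cap S_{k^*}$. By (A1), $I_E$ does not depend on payoffs outside $A$. With $t=I_A(f)$, consistency gives $f\sim_E t_Af\sim_E t$. So $I_E=I_A$.

\medskip
\noindent\textbf{Step 2.} (Orders within a block). Fix a block $B$ with at least three states, and let $i\ne j$ belong to it. The sets
\[
\{x:(i,x)\to(j,0)\}\quad\text{and}\quad\{x:(j,0)\to(i,x)\}=\{x:(j,-x)\to(i,0)\}
\]
are nonempty and closed, and they cover $\R$. So they intersect, and some $(i,x)$ is in the order of $(j,0)$. Fix $j$ and put $\kappa=\kappa_j$. By translation, there are constants $c_s$ with $\kappa_s(x)=\kappa(x+c_s)$ for all $s\in B$ and all $x$.

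The set $M=\{t:\kappa(x+t)\le\kappa(x)\}$ is independent of $x$ and closed under addition. The function $\kappa$ attains a minimum on $[0,1]$, say at $x^*$, so $M$ contains $[x^*-1,x^*]$. Hence $M$ contains $[0,\infty)$ or $(-\infty,0]$, and $\kappa$ is monotone. If $\kappa$ takes some value twice, it is also periodic and thus constant. So $\kappa$ is constant or strictly monotone.

\medskip
\noindent\textbf{Step 3.} (Ranking rules). Suppose $\kappa$ is strictly increasing. For $A\subseteq B$, let $m=\min_{s\in A}(f_s+c_s)$. By (A1), each $f_s$ can be lowered to $m-c_s$ without changing $I_A(f)$. So $I_A(f)=m+I_A(-c)$. Taking $f=0$ gives $I_A(-c)=-\min_{s\in A}c_s$. This is the pessimistic ranking rule. A strictly decreasing $\kappa$ gives the optimistic rule in the same way.

\medskip
\noindent\textbf{Step 4.} (Expected utility and multiplier rules). If $\kappa$ is constant, then $B\times\R$ lies in one order and its points are regular. By (Add), there are continuous, strictly increasing functions $u_s$ on $\R$, with $u_s(0)=0$, such that $\sum_{s\in A}u_s(f_s)$ represents $\succsim_A$ for every $A\subseteq B$. Translation invariance and uniqueness give
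\[
u_s(x+t)=a(t)u_s(x)+u_s(t),
\]
where $a(t)>0$ does not depend on $s$. If $a\equiv1$, each $u_s$ is linear, and we have expected utility. Otherwise, exchanging $x$ and $t$ yields $(a(t)-1)u_s(x)=(a(x)-1)u_s(t)$. So each $u_s$ is a nonzero multiple of $a-1$. It follows that $a$ is continuous and $a(x+t)=a(x)a(t)$. Thus $a(x)=e^{-\gamma x}$ with $\gamma\ne0$, and $u_s(x)$ is a positive multiple of $(1-e^{-\gamma x})/\gamma$. Normalizing the multiples to sum to one gives the multiplier form. \qed

\subsection{Proof of Corollary~\ref{cor}}

Take two states $i,j$ in the block. For the multiplier form with $\gamma_k<0$ and for the optimistic rule, there are two acts that are indifferent given $\{i,j\}$ and whose average is strictly worse. This proves (i).

For the multiplier form, $I_{ij}(0,\cdot)$ is strictly concave or strictly convex, so it is not positively homogeneous. For either ranking rule it has a kink at $c_i-c_j$, and positive homogeneity requires $c_i=c_j$. This proves (ii). \qed

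\end{document}
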